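# The Price of Uncertainty in Online Friends Partitioning: A Threshold at Coalition Size log² n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents arrive in an adversarial order and must be placed irrevocably in coalitions of size at most α. Their friendships are random and never revealed. As in the model of Cohen and Agmon, a predictor reports each arriving agent's expected number of friends in any set of earlier agents and in the whole population. For *certain* friendships, the optimal competitive ratio is known to lie between α−1 and α. We ask how much uncertainty adds to it when the friendship probabilities are *arbitrary*.

We consider exact predictions, a known bound n on the number of agents, and randomized algorithms facing an oblivious adversary. The benchmark is the partition of highest expected welfare. For small constant c and large constant C, the optimal ratio is **α−1+Θ(log n)** when α ≤ c log² n, and **α−1±o(1)** when C log² n ≤ α = o(n^{1/4}). In the latter range uncertainty is asymptotically free, and our algorithm improves on the ratio α even for certain friendships. It runs in polynomial time and tolerates noisy predictions.

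## 1 Introduction

A host is seating guests as they come through the door. She does not know who is friends with whom, but she can estimate the chance for every pair. Should the next guest join someone who is probably not a friend, but might be? If the host always agrees, the tables fill up before the likely friends arrive. If she waits, no better company may come. This dilemma does not arise when friendships are certain, since one friend is then as good as another.

Cohen and Agmon [8] introduced this form of online coalition formation. Their *coalitional friends predictor* estimates an agent's number of friends within a coalition. They analyze a greedy algorithm, MPCF, mainly in the Chung-Lu-Vu (CLV) model, where friendship probabilities have product form. They contrast this with certain friendships, for which Flammini et al. [10] give an α-competitive algorithm and a deterministic lower bound of α−1. The two analyses use different yardsticks, so they leave a basic question unasked: *given this predictor, how much does uncertainty cost in the worst case?*

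In this paper, we answer the question for arbitrary friendship probabilities. Let ρ(α,n) be the optimal competitive ratio of a randomized algorithm that has an exact predictor and knows a bound n on the number of agents. The adversary is oblivious, and the benchmark knows all the probabilities. There are constants c, C > 0 such that the following hold for all large n.

| Coalition size | Lower bound on ρ(α,n) | Upper bound on ρ(α,n) |
|---|---|---|
| 2 ≤ α ≤ c log² n | α − 1 + c log n | α − 1 + C log n |
| c log² n < α < C log² n | α − 1 − 2α⁴/n | α − 1 + C log n |
| C log² n ≤ α ≤ n | α − 1 − 2α⁴/n | α − 1 + 4/n² |

The cost of uncertainty is thus *additive*, whereas guessing the right scale of probabilities would multiply α by log n. Moreover, the cost stays of order log n while α grows to order log² n, and then it disappears. The bound α−1−2α⁴/n already holds for certain friendships. Hence, for C log² n ≤ α = o(n^{1/4}), we also close the gap between α−1 and α for randomized algorithms.

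Two further bounds show what these guarantees rely on. Without the prediction of an agent's total number of friends, which MPCF uses only to break ties, every algorithm has ratio Ω(n/α). Without randomization, every algorithm has ratio Ω(α log n / log α) when α ≤ n^{1/10}.

## 2 Related Work

Our agents play an additively separable hedonic game [6] with bounded coalition size, whose offline version is studied by Levinger et al. [11]. Flammini et al. [10] initiated the online problem. They consider deterministic algorithms, and their guarantees for weighted graphs depend on the range of the weights. Bullinger and Romen [7] remove this dependence for unbounded coalitions, by assuming random arrivals or by allowing coalitions to be dissolved. We keep adversarial arrivals and irrevocable decisions. We know of no earlier randomized algorithm that beats α for general coalition sizes in this model, or of an earlier bound on ρ(α,n) for uncertain friendships.

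The closest work is that of Cohen and Agmon [8], from which we take the model and the predictor. Unlike them, we assume that a bound on the number of agents is known. We use none of their theorems (see Remark 1). Degree predictions were used for online bipartite matching by Aamand et al. [1]. Banerjee et al. [4] obtain logarithmic ratios for online Nash welfare from predictions of each agent's total value, which play a role similar to that of our degree predictions.

Several of our tools are standard. Exponentially rising prices go back to Awerbuch et al. [2], and Bartal et al. [5] use them for buyers of bundles. Selecting one of logarithmically many classes at random is also classical [3], as are lower bounds from geometrically increasing offers [9]. Our new ingredients are the two shortlist formats, the relay rounding that makes the second format lossless, and the growing population in the lower bound.

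## 3 Partitioning Friends with Arbitrary Probabilities

The agents N = {1,…,|N|} arrive in this order. The algorithm knows α and a number n ≥ |N|, where 2 ≤ α ≤ n. We write **d = α−1**. Agents i and j are friends with probability p_ij. Our upper bounds allow any correlation among friendships, and our lower bounds hold for independent ones.

An agent's utility is the number of her friends in her coalition, and the social welfare SW is the sum of the utilities. For pair weights w, let w(π) be the total weight of the pairs that share a coalition in the partition π. Friendships are never revealed, so E[SW(π)] = 2p(π). We call p(π) the *value* of π.

When agent j arrives, the predictor φ_j supplies

- w_ij = φ_j({i}) ≥ 0 for each i < j, with φ_j(C) = Σ_{i∈C} w_ij for sets C of earlier agents;
- the *degree prediction* D_j = φ_j(N).

The algorithm must then add j to a coalition with fewer than α members, or open a new coalition for her. The predictor is *exact* if w_ij = p_ij and D_j = Σ_{i≠j} p_ij.

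Let OPT = 2 max_π p(π), over partitions into coalitions of size at most α. An algorithm is *ρ-competitive* if E[SW] ≥ OPT/ρ on every instance with an exact predictor. The instance is fixed before the algorithm tosses its coins. Then ρ(α,n) is the infimum of the achievable ratios.

A benchmark that sees the realized friendships would be uninformative. In the Erdős-Rényi graph G(n,1/n), every algorithm has expected welfare at most d, while the realized graph typically has a matching of linear size.

We use two Chernoff bounds [12, Theorems 4.4 and 4.5]. If X is a sum of independent indicators with mean μ, then

P[X ≥ t] ≤ 2^{−t} for t ≥ 6μ, and P[X ≤ μ/2] ≤ e^{−μ/8}.

## 4 Maximizing Expected Social Welfare

We now present *Shortlist and Seat* (**SAS**). Each arriving agent first selects a shortlist of earlier agents, using prices that keep anyone from being shortlisted too often. She then picks at most one agent from that list and joins her coalition. The aim is to collect a 1/d fraction of the weight of every shortlist.

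The obstacle is capacity. To leave room for about log n scales of probability, roughly a (log n)/d fraction of the agents must be *hosts*, who need nearly empty coalitions. If hosts open new coalitions and gain nothing, the ratio rises by about log n.

We avoid this loss in two ways. In an optimal coalition, all but the last O(log n) members have noticeably fewer than d earlier partners. Such agents can use *narrow* shortlists, whose higher yield per entry pays for the loss. The remaining agents are few, so their *wide* shortlists can be priced steeply. When one of them must be a host, she takes over the nearly empty coalition of a *relay*, and gains on arrival like everyone else.

Set

L = ⌈8 log₂ n⌉, q = 16L, m = 12q = 192L.

A *format* is a pair (s,f), where s limits the length of a shortlist and f controls the growth of prices. If d < 6m², the only format is (d,d). If d ≥ 6m², there are two: the *narrow* format (d−m, d) and the *wide* format (d, m). Each agent has one price per format.

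> **Algorithm 1: Shortlist and Seat.** When agent j arrives:
>
> 1. **Shortlist.** Choose a format (s,f) and a set S_j of at most s earlier agents so as to maximize the *surplus* Σ_{i∈S_j}(w_ij − y_i). Here y_i is i's current price in that format. Include only positive terms, and break ties deterministically. Multiply these prices y_i, for i ∈ S_j, by 1+1/f. Initialize each of j's prices to D_j/n⁷.
>
> 2. **Pick, if d < 2m.** Make j a *host* or a *guest*, each with probability 1/2.
>    - A host draws a uniform residue modulo L. She *invites* the k-th agent who shortlists her exactly when k has that residue.
>    - A guest picks uniformly among the agents who invite her, if there are any.
>
> 3. **Pick, if d ≥ 2m.** Let δ = m/(2d). Make j a *host* with probability δ, a *relay* with probability δ, and a *guest* otherwise. Pad her shortlist to s entries with fresh dummies, each of which is a host with probability δ.
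>    - A guest draws a uniform host from her padded list. She picks it if it exists and is not a dummy.
>    - A non-guest with a wide shortlist considers the relays in S_j whom nobody has picked. She keeps the q with largest w_ij, or all of them if there are fewer. She picks each with probability 1/q, and nobody with the remaining probability.
>    - Other non-guests pick nobody.
>
> 4. **Seat.** If j picked an agent whose coalition has room, she joins it, and the pick is *honored*. Otherwise she opens a new coalition.

All roles are drawn independently. The shortlists do not depend on any random choice, and every step takes polynomial time. We have not optimized the constants.

### 4.1 The Competitive Ratio of SAS

To cover noisy predictors later, we assume here only that

(1/n) Σ_{i≠j} w_ij ≤ D_j ≤ n Σ_{i≠j} w_ij for every j. (1)

Let W = max_π w(π) and w(S_j) = Σ_{i∈S_j} w_ij. Every w_ij is at most W. We first show that the shortlists capture almost all of W.

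**Lemma 1.** *Each agent appears in at most fL shortlists of format (s,f). Moreover, Σ_j w(S_j) ≥ (1−2n⁻³)W.*

*Proof.* Let y_i⁰ = D_i/n⁷. By (1), every weight at i is at most n⁸y_i⁰, and y_i⁰ ≤ W/n⁵. If i is shortlisted a k-th time in format (s,f), then y_i⁰(1+1/f)^{k−1} < n⁸y_i⁰. Since (1+1/f)^f ≥ 2, we get k−1 < fL, which proves the first claim.

Fix a partition attaining W, and let B_j be the set of earlier members of j's coalition in it. If there is one format, assign it to every agent. Otherwise, assign j the narrow format if |B_j| ≤ d−m, and the wide format if not. An agent lies in at most d of the sets B_j, and a coalition has at most m members with |B_j| > d−m. Hence, for each format (s,f), an agent lies in at most f of the sets B_j assigned that format.

Let ȳ_i denote i's final price in a given format. Agent j could have chosen B_j in her assigned format, and prices only rise. The total surplus is therefore at least

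W − Σ_{formats} Σ_i f ȳ_i.

Shortlisting i at price y raises that price by y/f. So the prices at which i was shortlisted in a format sum to f(ȳ_i − y_i⁰). Adding these prices to the total surplus gives

Σ_j w(S_j) ≥ W − Σ_{formats} Σ_i f y_i⁰ ≥ W − 2dn·W/n⁵ ≥ (1−2n⁻³)W. □

Next, we show that capacity almost never prevents a pick from being honored. Let 𝓡 be the event that each agent appears in fewer than L wide shortlists of non-guests. This event depends only on the roles.

**Lemma 2.** *Let d ≥ 2m.*

1. *P[𝓡] ≥ 1 − n⁻⁷.*
2. *Given any roles satisfying 𝓡, all members of a fixed set of r relays are picked with probability at most 16^{−r}.*
3. *With probability at least 1 − 4n⁻⁷, every pick is honored.*

*Proof.* Wide shortlists exist only if d ≥ 6m². By Lemma 1, an agent appears in at most mL of them, and each belongs to a non-guest independently with probability m/d. The expected count is at most L/6, so the count reaches L with probability at most 2^{−L} ≤ n⁻⁸. A union bound proves part 1.

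Fix roles satisfying 𝓡. Given the past, a non-guest picks any specified relay with probability at most 1/q. Thus r specified picks by distinct non-guests all occur with probability at most q^{−r}. There are at most L^r ways to specify who picks each of r given relays. Since L/q = 1/16, part 2 follows.

The same count bounds the probability of a chain i₀, i₁, …, i_L of non-guests in which each picks her predecessor. It is at most n·L^L·q^{−L} ≤ n⁻⁷.

Each padded list has s ≥ d/2 entries, so it contains at least m/4 hosts in expectation. All padded lists therefore contain at least m/8 hosts, except with probability ne^{−m/32} ≤ n⁻⁷.

Fix roles, including those of the dummies, for which this holds. The guests then pick independently, and each picks a given host with probability at most 8/m. A host appears in at most 2dL shortlists, so she is picked at most 16dL/m = d/12 times in expectation. Hence some host is picked d/2 or more times with probability at most n2^{−d/2} ≤ n⁻⁷.

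Suppose that none of these four failures occurs, and consider the graph formed by the picks. Guests are never picked, hosts are picked only by guests, and each relay is picked at most once. A component is therefore either a lone guest or a chain of at most L non-guests. Only the last member of a chain can be a host, and she has fewer than d/2 guests. Each component thus has at most L + d/2 ≤ α agents, so every pick is honored. □

The following lemma is the key step. Although agents compete for relays, a non-guest with a wide shortlist still collects a 1/d fraction of its weight. Let Z_j = w_ij if j picks i, and Z_j = 0 if she picks nobody.

**Lemma 3.** *If S_j is wide, then E[Z_j · 1{j is not a guest}] ≥ (m/d)·w(S_j)/d − 3n⁻⁷W.*

*Proof.* Fix θ ≥ 0 and let T = {i ∈ S_j : w_ij > θ}. Let X be the number of relays in T, and let A count those still unpicked when j arrives. Since j keeps the heaviest available relays, a non-guest j picks from T with conditional probability min(A,q)/q.

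Fix roles that satisfy 𝓡 and make j a non-guest. We distinguish between two cases.

- If X ≤ 2q, then min(A,q) ≥ A/2. Lemma 2 gives E[A] ≥ 15X/16, so E[min(A,q)] ≥ X/3.
- If X > 2q, fix 2q relays in T. By Lemma 2, some q of them are all picked with probability at most 4^q·16^{−q} = 4^{−q}. Otherwise A ≥ q.

In both cases, E[min(A,q)/q] ≥ ψ(X) − 4^{−q}, where ψ(x) = min(x/(3q), 1).

Let F(t) = E[ψ(Bin(t,δ))]. The role of j is independent of X, so

P[j is a non-guest and picks from T] ≥ (m/d)F(|T|) − 4^{−q} − n⁻⁷.

The increment F(t+1) − F(t) equals δ·E[ψ(Y+1) − ψ(Y)] with Y ∼ Bin(t,δ). It is non-increasing in t because ψ is concave. As F(0) = 0, we obtain F(|T|) ≥ (|T|/d)F(d). Since δd = 6q, we also have

F(d) ≥ P[Bin(d,δ) ≥ 3q] ≥ 1 − e^{−m/16}.

The probability above is thus at least (m/d)|T|/d − 3n⁻⁷. Integrating over θ ∈ [0,W] proves the lemma. □

Define ρ⁺ by

- ρ⁺ = 3d + 6L if d < 2m;
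- ρ⁺ = d + 2m + 1 if 2m ≤ d < 6m²;
- ρ⁺ = d + 4/n² if d ≥ 6m².

**Theorem 4.** (**Competitive Ratio of SAS**) *Under (1), the honored picks have expected total weight at least W/ρ⁺. In particular, SAS is ρ⁺-competitive. Hence ρ(α,n) ≤ α−1+O(log n) for all 2 ≤ α ≤ n, and ρ(α,n) ≤ α−1+4/n² once α−1 ≥ 6m² = Θ(log² n).*

*Proof.* First let d < 2m. By Lemma 1, a host issues at most d invitations, so every pick is honored. The members of S_j invite j independently, each with probability β = 1/(2L). By symmetry and the inequality (1−β)^k ≤ 1/(1+βk), agent j picks a given i ∈ S_j with probability

(1 − (1−β)^{|S_j|}) / (2|S_j|) ≥ β/(2(1+βd)) = 1/(2d+4L).

The claim follows from Lemma 1, as 1−2n⁻³ ≥ 3/4.

Now let d ≥ 2m, and let S_j have format (s,f). By symmetry among the s padded entries, j is a guest and picks a given i ∈ S_j with probability (1−m/d)(1−(1−δ)^s)/s. Since (1−δ)^s ≤ e^{−m/4} ≤ n⁻⁷,

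E[Z_j · 1{j is a guest}] ≥ (1−m/d)·w(S_j)/s − n⁻⁷W. (2)

The coefficient of w(S_j) is (d−m)/d² for the format (d,d), and exactly 1/d for the narrow format. For the wide format, adding Lemma 3 to (2) also gives the coefficient 1/d. Thus every agent satisfies

E[Z_j] ≥ κ·w(S_j) − 4n⁻⁷W,

where κ = (d−m)/d² if d < 6m², and κ = 1/d otherwise.

We always have Σ_j Z_j ≤ nW. By Lemmas 1 and 2, the honored picks have expected weight at least

κ(1−2n⁻³)W − 8n⁻⁶W ≥ κ(1−3n⁻³)W,

where we used κ ≥ 1/(2n) and n ≥ 4. Finally, 1/(1−3n⁻³) ≤ 1+4n⁻³ and d²/(d−m) ≤ d+2m. This gives the bound W/ρ⁺.

An exact predictor satisfies (1) and has W = OPT/2. The value of the output is at least the weight of the honored picks, so SAS is ρ⁺-competitive. □

### 4.2 Robustness of SAS to Noisy Predictors

By (1), degree predictions may be wrong by a factor of n without affecting the guarantee. For the other predictions, define the total error

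η = Σ_j max { |φ_j(C) − Σ_{i∈C} p_ij| : C ⊆ {1,…,j−1}, |C| ≤ d }.

Since SAS spreads each pick over a shortlist, this error is also divided by the competitive ratio.

**Theorem 5.** (**Robustness**) *For every predictor that is fixed in advance and satisfies (1), SAS achieves E[SW] ≥ (OPT − O(η))/ρ⁺.*

*Proof.* Evaluating a true optimal partition under w gives W ≥ OPT/2 − η. Splitting each shortlist according to the sign of the error gives Σ_j Σ_{i∈S_j} |w_ij − p_ij| ≤ 2η.

Agent j picks a given i ∈ S_j with probability at most 1/(4L) if d < 2m. Otherwise the probability is at most 1/s + (m/d)/q ≤ 14/d. In both cases it is O(1/ρ⁺). Replacing w by p therefore changes the expected weight of the honored picks by O(η/ρ⁺), and Theorem 4 completes the proof. □

### 4.3 Optimality of SAS

We begin by extending the bound α−1 of Flammini et al. [10] to randomized algorithms with a predictor. All instances below can be padded at the end with friendless agents, so knowing |N| exactly would not help.

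**Theorem 6.** (**Certain Friendships**) *Every algorithm has competitive ratio at least α−1−2α⁴/n, even when all p_ij ∈ {0,1}.*

*Proof.* The bound is trivial if n < 2α, so let R = ⌊n/α⌋ ≥ 2. First, Rd agents with no mutual friendships arrive, each of degree 1. They are split uniformly at random into R blocks of size d. Then R further agents arrive, each a friend of everyone in one block. The optimal value is Rd.

Each of the last R agents adds value at most 1 plus the number of pairs in her block that share a coalition. The blocks are independent of the placement of the first Rd agents. So the expected number of such pairs is at most (d(d−1)/2)·d/(Rd−1) ≤ d²/R. The ratio is therefore at least d/(1+d²/R) ≥ d − 2α⁴/n. □

For the remaining constructions, we need to keep the degree predictions from revealing when the input will stop.

**Lemma 7.** *Consider a family of instances with fewer than n agents, nonnegative weights, and weighted degrees at most Δ. By appending one agent and rescaling, each becomes a valid instance in which every original agent has D_i = 1. Before rescaling, the appended agent adds at most dΔ to the value of any partition.*

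*Proof.* Join the new last agent to each i with weight Δ minus the weighted degree of i. Then divide all weights by Δ. The new agent shares a coalition with at most d others. □

Our main lower bound has two stages. In the first, the population grows quadratically, and a ratio near d forces almost all newcomers to join existing coalitions. This leaves few seats per agent. The second stage demands about log n seats per agent.

**Theorem 8.** (**The Price of Uncertainty**) *Let n be sufficiently large and K = ⌊(log₂ n)/5⌋. If 2 ≤ α ≤ K²/348, then ρ(α,n) ≥ α−1+K/7.*

*Proof.* Let M = 3·16^K K⁴α⁴. Agents arrive in waves V₁,…,V_{2K}. There are no edges inside a wave, and every edge from V_l to an earlier wave has weight 4^l. Let I_k be the instance that stops after wave k, completed as in Lemma 7. We compute all values before rescaling.

*The first stage.* For l ≤ K, let |V_l| = lM. These waves contain Q = MK(K+1)/2 agents in total.

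For every k ≤ K and every integer t ≥ 0 with 32·2^t ≤ k, put b = ⌈32·2^t d/k⌉, so that 1 ≤ b ≤ d. Split V_{k−t} into ⌈|V_{k−t}|/b⌉ groups of size at most b, and give each group α−b *slots*. Reserve a *pool* P_{k,t} ⊆ V₁ ∪ … ∪ V_{⌊k/2⌋} with one agent per slot, so that pools with the same k are disjoint. This is possible because k ≥ 32, M ≥ d, and

Σ_t |P_{k,t}| ≤ Σ_t (k²M/(32·2^t) + d) ≤ k²M/16 + kd ≤ M(k²−1)/8 ≤ Σ_{l≤k/2} |V_l|.

Note that k−t > k/2 and |P_{k,t}| ≥ M/α ≥ α.

Assign the pool to the slots by a uniformly random bijection, independently for each (k,t). Join each member of a group to all agents in that group's slots. An edge created more than once is kept once.

*The second stage.* For K < l ≤ 2K, wave V_l has dQ agents. Each has a single neighbor, who belongs to the first stage, and each first-stage agent receives d such neighbors in each wave.

All weighted degrees are at most Δ = 2Kd·16^K. For large n, the number of agents is at most Q(1+Kd)+1 ≤ 4·16^K K¹⁷ ≤ 32^K ≤ n. The construction is therefore admissible.

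*The optimal value.* Fix k ≤ K and put Γ_k = Σ_{l≤k} 4^l·lM, so that Γ_k ≤ (4/3)·4^k kM. The groups created for this k, together with the agents in their slots, form disjoint coalitions of size at most α. In them, each agent of V_{k−t} has α−b ≥ d(1−32·2^t/k) earlier neighbors. For the values of t that were not used, this last expression is negative. The optimal value of I_k is thus at least

d Σ_{t=0}^{k−1} 4^{k−t}(k−t)M(1−32·2^t/k) ≥ d(Γ_k − 64·4^k M). (3)

For k > K, the stars formed by the last wave have value dQ·4^k.

*The algorithm's value.* Fix a ρ-competitive algorithm. Increasing ρ if necessary, assume ρ ≥ d, and put γ = 1 − d/ρ. By Lemma 7, the algorithm treats the first k waves identically in all instances that contain them.

Consider an agent j ∈ V_l with l ≤ K. Her neighbors occupy at most Kd slots. The bijections that fill these slots are independent of the partition at the start of wave l. Hence the occupants of two given slots lie in one coalition with probability at most α²/M. This holds both within one bijection and across two, and it includes the case where the occupants coincide.

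If j opens a coalition, she adds no value. Otherwise she adds at most 4^l(1+Π_j), where Π_j counts the pairs of her slots whose occupants lie in one coalition. We have E[Π_j] ≤ K²α⁴/M. The terms Π_j and the appended agent together contribute, in expectation, at most

Q·4^K K²α⁴/M + dΔ ≤ M.

Let h_k be the expected number of coalitions opened in wave k ≤ K. The algorithm's expected value on I_k is at most Γ_k − 4^k h_k + M. By (3), it must be at least (1−γ)(Γ_k − 64·4^k M). It follows that h_k ≤ (4/3)γkM + 65M. Summing over k,

H := Σ_{k≤K} h_k ≤ Q(4γ/3 + 130/K). (4)

For l > K, let J_l be the expected number of agents of V_l who join a coalition containing a first-stage agent. Only these agents add value, and capacity gives Σ_l J_l ≤ dH. Competitiveness on I_k, for k > K, requires

(1−γ)Q·4^k ≤ 2Q·4^K + Σ_{l=K+1}^{k} 4^l J_l.

Divide by Q·4^k, sum over k = K+1,…,2K, and apply (4):

(1−γ)K ≤ 2/3 + (4/3)dH/Q ≤ 2/3 + (16/9)γd + 174d/K.

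Multiply by ρ/d and write x = ρ−d = γρ. Using ρ/d ≤ 1+x, d ≤ K²/348 and K ≥ 348, we obtain

K ≤ 2/3 + 174d/K + (2/3 + 16/9 + 174/K)x ≤ 2/3 + K/2 + 3x.

Hence x ≥ K/7. □

Theorems 4, 6 and 8 together give the table in the introduction.

#### 4.3.1 The Need for Degree Predictions and Randomization

**Theorem 9.** (**Restricted Algorithms**)

1. *Every algorithm that does not receive the predictions D_j has ratio at least ⌊(n−1)/d⌋/2.*
2. *For sufficiently large n and 2 ≤ α ≤ n^{1/10}, every deterministic algorithm has ratio at least d⌊(log₂ n)/3⌋/(2 ln α + 1), even with the full exact predictor.*

*Proof.* For part 1, let K = ⌊(n−1)/d⌋. Agent 1 is followed by up to K waves of d agents. An agent of wave l is adjacent only to agent 1, with probability 2^{l−K}. Let J_l be the expected number of wave-l agents who join agent 1, so that Σ_l J_l ≤ d. The input may stop after any wave k, so Σ_{l≤k} 2^{l−k}J_l ≥ d/ρ. Summing over k gives 2d ≥ Kd/ρ.

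For part 2, let K = ⌊(log₂ n)/3⌋. We build a gadget adaptively, starting from a root agent with no earlier neighbors. Call the gadget's agents in the root's coalition *members*. At level k = 1, 2, …, K, while some member has fewer than d level-k neighbors outside that coalition, release a new agent adjacent only to her, with weight 2^k.

Let s_k be the number of members after level k, with s₀ = 1. At that point the gadget's optimal value is at least d·s_k·2^k. The algorithm's value in the gadget is a_k = Σ_{l≤k} 2^l(s_l − s_{l−1}). Moreover,

Σ_{k≤K} a_k/(2^k s_k) ≤ 2 Σ_{l≤K} (s_l − s_{l−1})/s_l ≤ 2 ln α.

So some level has a_k ≤ 2^k s_k·(2 ln α)/K, and we end the gadget at the first such level.

A gadget has at most Kα² agents and weighted degrees at most Δ = Kα²2^K. Build R = KdΔ gadgets in succession and apply Lemma 7. This uses at most K³α⁵2^K + 1 ≤ n agents.

The optimal value U is at least Rd, so the appended agent adds at most dΔ ≤ U/(dK). The algorithm's value is therefore at most U(2 ln α + 1)/(dK). As the algorithm is deterministic, the construction defines a fixed instance. □

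**Remark 1.** (The Greedy Algorithm) *MPCF joins an available coalition whenever the predicted gain is positive, and its competitive ratio is unbounded. Take α+1 agents with p_ij = x_i x_j, where x = (1, ε, …, ε, 1). MPCF groups the first α agents and has expected welfare at most α²ε. Reserving the first agent for the last gives welfare 2 with certainty. Since this is a CLV instance, the stochastic optimality asserted in [8, Theorem 5] needs additional assumptions.*

## 5 Conclusions and Future Work

We have measured the worst-case cost of uncertain friendships for randomized algorithms with an exact coalitional friends predictor and a known bound n on the population. Uncertainty adds Θ(log n) to the competitive ratio for coalition sizes up to a small multiple of log² n. It adds o(1) from a large multiple of log² n up to o(n^{1/4}). In that second range, the optimal ratio is α−1±o(1) for both certain and uncertain friendships.

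Our bounds locate the threshold only up to a constant factor, and the behavior inside that window remains open. So do the optimal ratio for coalitions of size n^{1/4} and above, the exact deterministic ratio, and the cost of having no bound on the number of agents.

## References

[1] A. Aamand, J. Chen, and P. Indyk. (Optimal) online bipartite matching with degree information. In *NeurIPS*, 2022.

[2] B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. In *FOCS*, 1993.

[3] B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén. Competitive non-preemptive call control. In *SODA*, 1994.

[4] S. Banerjee, V. Gkatzelis, A. Gorokh, and B. Jin. Online Nash social welfare maximization with predictions. In *SODA*, 2022.

[5] Y. Bartal, R. Gonen, and N. Nisan. Incentive compatible multi unit combinatorial auctions. In *TARK*, 2003.

[6] A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior*, 38(2):201–230, 2002.

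[7] M. Bullinger and R. Romen. Online coalition formation under random arrival or coalition dissolution. In *ESA*, 2023. Full version: arXiv:2306.16965.

[8] S. Cohen and N. Agmon. Online friends partitioning under uncertainty. In *ECAI*, 2024. doi:10.3233/FAIA240882.

[9] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1):101–139, 2001.

[10] M. Flammini, G. Monaco, L. Moscardelli, M. Shalom, and S. Zaks. On the online coalition structure generation problem. *Journal of Artificial Intelligence Research*, 72:1215–1250, 2021.

[11] C. Levinger, N. Hazon, S. Simola, and A. Azaria. Coalition formation with bounded coalition size. In *AAMAS*, 2024.

[12] M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.
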